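# Continuous opinions and discrete actions on undirected networks: the almost sure limit of Martins' Bayesian model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the long-run behavior of Martins' stochastic opinion model, in which each agent repeatedly observes the action of a random neighbor and applies Bayes' rule. The network is undirected with bounded degrees, and the initial opinions are such that the value 1/2 is never reached. We treat finite graphs and graphs of subexponential growth with any such initial opinions, and Cayley graphs with translation-invariant random ones. Almost surely, every agent either settles on one action and becomes an extremist, or changes action forever while its neighbors are extremists split equally between the two camps. On finite graphs we identify exactly which final patterns can occur. On $\mathbb Z^d$, with i.i.d. initial opinions allowing both actions, the two camps and the undecided agents all have positive density.

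## I. Introduction

People usually see what their neighbors do and not what they believe. The model of continuous opinions and discrete actions (CODA) of Martins [1] describes this situation. An agent holds a probability that one of two options is better, takes the more probable option, and updates the probability whenever it observes a neighbor. Simulations on a square lattice in [1] showed long-lived domains, increasingly extreme opinions, and small persistent changes along domain boundaries. They do not tell whether the domains last forever or slowly erode from their corners.

Chowdhury, Morărescu, Martin and Srikant [2] made the problem tractable by replacing the Bayesian update with a deterministic rule. For that rule, they proved that a group keeps its common action if each member has at least half of its neighbors in the group. They called such groups *robust polarized clusters*. Later work treats quantized dynamics in continuous time [3], [4], finitely many opinion levels [5], and cluster conditions for heterogeneous thresholds [6]. To our knowledge, no convergence theorem is available for the original model, even on the lattice simulated in [1].

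This paper proves such a theorem for undirected graphs of bounded degree, under Assumptions 1 and 2 below. The clusters of [2], a sufficient condition for a different dynamics, turn out to describe every limit of Martins' model. The contributions are the following.

- **Neighbors take turns changing action only finitely often** (Theorem 9). On a finite graph, the expected number of turns, averaged over the agents, is bounded in terms of the maximal degree alone.
- **The almost sure limit is classified** (Theorem 11). The agents split into two robust polarized clusters of extremists, possibly empty, and a set of pairwise non-adjacent undecided agents. On finite graphs, every pattern allowed by the classification occurs from suitable initial actions (Proposition 12).
- **Dissensus is permanent on $\mathbb Z^d$ for every $d\ge1$**, for i.i.d. initial opinions allowing both actions (Proposition 13).

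Section II describes the model. Section III proves local estimates that hold on every graph of bounded degree. Section IV combines them with an energy argument to obtain the main results. Section V treats complete graphs, rings, lattices and a counterexample on a tree.

## II. Problem formulation and preliminaries

### A. Model description

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph, finite or countable. Agent $i$ has neighbor set $N_i$, of size $n_i$ with $1\le n_i\le\Delta$. It holds an opinion $p_i\in(0,1)$ and displays the action $s_i=\operatorname{sgn}(p_i-\frac12)$. Fix $\alpha\in(\frac12,1)$. At the rings of its own unit-rate Poisson clock, $i$ picks $j\in N_i$ uniformly and updates
$$\frac{p_i}{1-p_i}\ \longleftarrow\ \frac{p_i}{1-p_i}\Big(\frac{\alpha}{1-\alpha}\Big)^{s_j}.\tag{1}$$
On a finite graph, the sequence of updates is that of [1, Section 3]. Put $\lambda_i=\log\frac{p_i}{1-p_i}\big/\log\frac{\alpha}{1-\alpha}$.

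**Assumption 1.** No $\lambda_i(0)$ is an integer. Random initial opinions are independent of the updates.

This assumption is in force throughout, so no opinion ever equals $\frac12$. The next one is used only where stated.

**Assumption 2.** Either the balls around some vertex grow subexponentially, as in finite graphs and $\mathbb Z^d$, or $\mathcal G$ is a Cayley graph and the law of the initial opinions is translation invariant.

We work with $X_i=\lfloor\lambda_i\rfloor+\frac12$, so that $s_i=\operatorname{sgn}X_i$. Let $r_i$ be the fraction of neighbors of $i$ with action $+1$, and put
$$v_i=2r_i-1=\frac1{n_i}\sum_{j\in N_i}s_j,\qquad U_i(t)=\int_0^t r_i .$$
Either $v_i=0$ or $|v_i|\ge1/\Delta$.

To construct the process, attach an independent uniform mark in $[0,1]$ to each ring. Then $X_i$ increases by one if the mark is below $r_i$, and decreases by one otherwise. As degrees are bounded, the trajectory of an agent on a finite time interval almost surely depends on finitely many marks. Trajectories are right-continuous.

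A change of $s_i$ is called a *switch*. An agent with $v_i=0$ may switch forever, so we count switches in groups.

**Definition 1.** Let $\beta_1$ be the time of the first switch of $i$. Let $\rho_m$ be the first switch of a neighbor of $i$ after $\beta_m$, and $\beta_{m+1}$ the first switch of $i$ after $\rho_m$. If $\beta_m<\infty$, the interval $[\beta_m,\rho_m)$ is a *spell* of $i$. The drift $v_i$ is constant on it, and the spell is *idle* if $v_i=0$.

Every switch of $i$ lies in a spell of $i$. Below, $c$ and $C$ denote positive constants that depend only on $\Delta$ and may change from line to line.

### B. Related models

For majority dynamics, convergence to period at most two follows from the energy of Goles and Olivos [7]. Moran [8], Ginosar and Holzman [9], and Tamuz and Tessler [10] extended this to graphs of slow growth, and we borrow the slowly varying weights of [9], [10]. These results do not allow random tie-breaking. When it is allowed, on $\mathbb Z^2$ with asynchronous updates and symmetric i.i.d. initial actions, every agent switches infinitely often [11]. Our use of translation invariance also follows [11].

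Rule (1) is a form of fictitious play with sampled observations. For fictitious play with finitely many players and identical interests, Monderer and Shapley [12] evaluate the common payoff at time-averaged actions and show that these averages approach the set of equilibria. Such a statement does not say whether the actions settle. We use averages over a sliding window of fixed length. The main work is to show that ties and noise cannot sustain activity without a gain of energy.

### C. Elementary properties

The process $M_i(t)=X_i(t)-X_i(0)-\int_0^tv_i$ is a martingale with unit jumps at unit rate. Bernstein's inequality gives
$$\mathbb P\Big(\sup_{u\le t}|M_i(u)|\ge a\Big)\le2e^{-c\min\{a,\,a^2/t\}}.\tag{2}$$
Consequently, given the past at the beginning of a non-idle spell,
$$\mathbb P(\text{the spell contains a switch more than }t\text{ after its beginning})\le Ce^{-ct}.\tag{3}$$

We also use *pinned* systems. A pinned agent $j$ displays its initial action forever, so it never switches, but $X_j$ evolves as before. Let $\tau_j$ be the first time $X_j$ changes sign. With the same marks, pinning $j$ does not alter $X$ on $[0,\tau_j]$. If $s_j(0)=-1$, pinning $j$ can only lower each $X_k$ and $v_k$, because the update is monotone.

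When $j$ is pinned, the trajectories of the other agents form the *environment*, which is independent of the clock and marks of $j$. Given the environment, $X_j$ has independent increments. An increment over a duration $t$ is a difference of independent Poisson variables whose means add up to $t$. Hence $\mathbb P(X_j(t)=x\mid\text{env})\le C/\sqrt t$. For any set of times $B\subset[R,\infty)$ determined by the environment, it follows that
$$\mathbb P(\tau_j\in B\mid\text{env})\le C|B|/\sqrt R.\tag{4}$$
If moreover $s_j(0)=-1$ and $B$ is an interval on which $v_j$ is constant, then
$$\mathbb P(\tau_j\in B\mid\text{env})\le\begin{cases}C\sqrt{|B|/R}&\text{if }v_j\le0,\\ C/\sqrt R&\text{if }v_j<0.\end{cases}\tag{5}$$
Indeed, let $Q$ be the largest increase of $X_j$ during $B$, measured from the left end of $B$. At that end, $X_j$ must take one of the $Q$ values in $(-Q,0)$, and its value there is independent of $Q$. Finally, $\mathbb EQ\le2\sqrt{|B|}$ in the first case and $\mathbb EQ\le C$ in the second.

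## III. Local analysis of the changes of action

All estimates in this section are uniform in the initial condition. They can therefore be applied from any stopping time.

### A. Sensitivity to the noise

The first lemma is a bound of Cramér–Rao type. Each switch amplifies a small perturbation of the noise, whereas the law of the process changes very little.

**Lemma 2.** *Let $t\ge1$. The following hold in the original system and in pinned systems.*

*(a) The expected number of switches of $i$ in $[0,t]$ is at most $C\sqrt t$.*

*(b) The probability that $i$ begins at least $K$ spells in $[0,t]$ is at most $Ct^{3/2}e^{-cK}$.*

*(c) For $j\in N_i$, $0<u<t$, $n\ge2$ and an interval $I$,*
$$\mathbb P\big(i\text{ switches at least }n\text{ times in }(u,t],\ U_j(t)\in I\big)\le\frac{C|I|\sqrt t}{nu}.$$

*Proof.* We may assume that $\mathcal G$ is finite. The general case follows by Fatou's lemma, since restricting to a large enough ball almost surely leaves the trajectories near $i$ unchanged on $[0,t]$.

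Realize the process by a random time change [13, Chapter 6]:
$$X_k(u)=X_k(0)+P_k^+(U_k(u))-P_k^-(u-U_k(u)),\tag{6}$$
where the $P_k^\pm$ are independent unit-rate Poisson processes. For $\theta\in[0,1]$, let $X^\theta,U^\theta$ solve (6) with $P_i^\pm(\cdot)$ replaced by $P_i^\pm(e^{\pm\theta}\,\cdot)$. As long as $X^\theta\ge X$, we have $U^\theta\ge U$. Since $U^\theta$ and $U$ are continuous, (6) shows that there is no first time at which $X^\theta\ge X$ fails. Thus $U^\theta\ge U$ at all times.

Almost surely, the jumps in $[0,t]$ occur at distinct times different from $t$, each at a positive rate. Solving (6) one jump at a time, we see that for small $\theta$ the same jumps occur in the same order, at times that are smooth in $\theta$. Put $Y_k=\partial_\theta U_k^\theta|_{\theta=0}\ge0$.

Consider a switch of agent $k$ at time $\tau$. Near $\tau$, $r_k$ is constant. The switch occurs when the argument of $P_k^+$ or $P_k^-$ reaches a value independent of $\theta$. Differentiating this relation gives
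$$-\partial_\theta\tau=\frac{Y_k+w}{r_k}\ \text{ for an upward switch},\qquad\partial_\theta\tau=\frac{Y_k+w}{1-r_k}\ \text{ for a downward one}.$$
Here $w=0$ if $k\ne i$. If $k=i$, then $w=U_i(\tau)$ in the first case and $w=\tau-U_i(\tau)$ in the second. Now $n_lU_l$ is the total time spent by the neighbors of $l$ with action $+1$. So each $Y_l$ is a nondecreasing step function, and
$$\text{a switch of }k\in N_l\text{ raises }Y_l\text{ by at least }(Y_k+w)/\Delta.\tag{7}$$

The trajectory on $[0,t]$ is a function of the driving processes on $[0,t]$. By Pinsker's inequality, the perturbation changes their law by at most $C\theta\sqrt t$ in total variation. For the nondecreasing function $f(x)=|I\cap(-\infty,x]|$, this gives
$$\mathbb E\big[f(U_j^\theta(t))-f(U_j(t))\big]\le C|I|\theta\sqrt t.$$
The integrand is nonnegative. Dividing by $\theta$ and applying Fatou's lemma yields, first for open $I$ and then for all $I$,
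$$\mathbb E\big[Y_j(t)\mathbf 1\{U_j(t)\in I\}\big]\le C|I|\sqrt t,\qquad\text{and in particular}\qquad\mathbb EY_j(t)\le Ct^{3/2}.\tag{8}$$

For two consecutive switches of $i$ after time $u$, the values of $w$ add up to at least $U_i(u)+(u-U_i(u))=u$. By (7), $n\ge 2$ such switches give $Y_j(t)\ge cnu$, and (c) follows from (8). Taking $u=t/2$ shows that the expected number of switches in $(t/2,t]$ is at most $C\sqrt t$. Summing over dyadic intervals proves (a).

For (b), outside an event of probability $Ce^{-K}$, $X_i$ jumps fewer than $K/2$ times in $[0,1]$. More than $K/2$ spells must then begin in $(1,t]$. From the second of them on, $Y_j\ge1/\Delta$ for all $j\in N_i$. Leaving out the first and the last, at least $(K/2-2)/\Delta$ of these spells are ended by the same neighbor $j$. By (7), each such ending and the next switch of $i$ together multiply $Y_j$ by at least $1+\Delta^{-2}$. Thus $Y_j(t)\ge ce^{cK}$ for some $j\in N_i$, and (8) gives (b). ∎

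### B. Time spent near the threshold

**Lemma 3.** *In the original system and in pinned systems, for all $a\ge1$,*
$$\mathbb E\int_0^{\tau_j}\mathbf 1\{|X_j(t)|\le a\}\,dt\le Ca^4.$$

*Proof.* Pin $j$, condition on the environment, drop the index $j$, and assume $X(0)>0$. Fix $T$ and put $b(a)=\int_0^T\mathbb P(\tau>t,\ X(t)\le a)\,dt$. Let $a$ be a large integer and $R=a^4$.

For $t\ge R$, one of the two Poisson variables making up $X(t)-X(t-R)$ has its mean in $[R/2,R]$. Call the increment *typical* if this variable is within $R^{2/3}$ of its mean. Shifting a typical value by $a$, in the direction that lowers $X(t)$, multiplies its probability by $(1+O(R^{-1/3}))^a\ge\frac12$. Hence
$$\mathbb P(\tau>t-R,\ X(t)\le a,\ \text{typical})\le2\,\mathbb P(\tau>t-R,\ X(t)<0)\le2\,\mathbb P(t-R<\tau\le t).$$
Suppose that $X(t-R)\in(3(k-1)R,3kR]$. An atypical increment with $X(t)\le a$ then has probability at most $Ce^{-cka}$. This follows from the Poisson tail bound for $k=1$ and from (2) for $k\ge2$. Integrating over $t$, we obtain
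$$b(a)\le3a^4+C\sum_{k\ge1}e^{-cka}\,b(3ka^4).$$
Let $b^*$ be the supremum of $b(a)/a^4$ over integers $a\ge a_0$. It is finite because $b\le T$. For a large enough constant $a_0$, the last inequality gives $b^*\le3+b^*/2$. So $b^*\le6$ for every $T$. ∎

### C. Decisive switches

Let $h$ be a large number, to be chosen in terms of $\Delta$. The constants $c,C$ do not depend on $h$. Put
$$L=h^8,\qquad R=h^{100},\qquad K=\lceil\log^2h\rceil.$$

**Definition 4.** A switch of $j$ at time $\tau\ge h$ is *decisive* if it begins a spell of $j$, if $j$ does not switch in $[\tau-h,\tau)$, and if $s_j(\tau)v_j(t)>0$ for all $t\in[\tau-h,\tau+h]$.

Decisive switches will produce a definite gain of energy. The next lemma is the reason why ties do not erode domains.

**Lemma 5.** *Given the past at the beginning of an idle spell of $i$, the probability that the spell has finite length at least $L$ and is ended by a switch that is not decisive is at most $Ch^{-c}$.*

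*Proof.* Let the spell be $[0,\rho)$, and put $\varepsilon=1/100$. Fix $j\in N_i$ and $\ell\ge L$. We show that the probability that $\rho=\tau_j\in[\ell,2\ell)$ and this switch is not decisive is at most $C\ell^{-\varepsilon}$. Summing over $j$ and over $\ell=2^kL$ then proves the lemma.

By symmetry, assume $s_j(0)=-1$. The switch at $\rho$ begins a spell of $j$, because $i$ switched at time $0$. Also $j$ does not switch in $[0,\rho)$. Pin $j$. Since this only lowers $v_j$, it suffices to show that $v_j>0$ on $[\tau_j-h,\tau_j+h]$ in the pinned system, except with the stated probability.

Let $F$ be the event that $i$ switches at least $\ell^{1/2-\varepsilon}$ times in $(\ell^{1-4\varepsilon},\ell/2]$. Until $\rho$, $X_i$ is a simple symmetric random walk. The times between its sign changes are i.i.d., with tail at most $C/\sqrt t$. So it has fewer than $2\ell^{1/2-\varepsilon}$ sign changes by time $\ell/2$ with probability at most $C\ell^{-\varepsilon}$. Its expected number of sign changes by time $\ell^{1-4\varepsilon}$ is at most $C\ell^{1/2-2\varepsilon}$. Therefore $\mathbb P(\rho\ge\ell,\ F^c)\le C\ell^{-\varepsilon}$.

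The function $\mu(t)=X_j(0)+2U_j(t)-t=X_j(t)-M_j(t)$ is 1-Lipschitz and is determined by the environment. Cut $[\ell,2\ell)$ into $\lceil\sqrt\ell\,\rceil$ equal intervals. Call such an interval $[t,t')$ *active* if $F$ holds and $|\mu(t-h)|\le\ell^{1/2+\varepsilon}$. By Lemma 2(c), each interval is active with probability at most
$$\frac{C\ell^{1/2+\varepsilon}\,\ell^{1/2}}{\ell^{1/2-\varepsilon}\,\ell^{1-4\varepsilon}}=C\ell^{-1/2+6\varepsilon}.$$
If $F$ holds and $\tau_j$ lies in an inactive interval, then $|M_j(\tau_j)|\ge\frac12\ell^{1/2+\varepsilon}$. By (2), this has probability at most $2\exp(-c\ell^{2\varepsilon})$.

For an active interval $[t,t')$, let $N$ count the switches of neighbors of $j$ in $[t-h,t'+h]$. Being active is decided at time $t-h$, so Lemma 2(a) gives $\mathbb E[N\mid\text{active}]\le C\ell^{1/4}$. These switches cut $[t,t')$ into at most $N+1$ pieces on which $v_j$ is constant.

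Suppose that $\tau_j\in[t,t')$ and that $v_j$ is not positive throughout $[\tau_j-h,\tau_j+h]$. Then $\tau_j$ is within $h$ of one of the $N$ switches, or lies in a piece where $v_j\le0$. By (4), (5) and the Cauchy–Schwarz inequality, the probability of this given the environment is at most
$$C\ell^{-1/2}\Big(hN+\sqrt{(N+1)\sqrt\ell}\Big).$$
Since $h\le\ell^{1/8}$, the mean of this bound, given that the interval is active, is at most $C\ell^{-1/8}$. Summing over the intervals gives $C\ell^{6\varepsilon-1/8}\le C\ell^{-\varepsilon}$. ∎

**Lemma 6.** *Let $N\ge1$ and $\tau=\tau_i$. Outside an event of probability $CNh^{-18}$, the following holds. If $R\le\tau<\infty$ and the neighbors of $i$ switch at most $N$ times in total before $\tau$, then either*

*(i) $s_i(\tau)v_i>0$ on $[\tau-h,\tau+h]$, or*

*(ii) $v_i(\tau)=0$ and no neighbor of $i$ switches in $[\tau,\tau+L]$.*

*Proof.* Assume $s_i(0)=-1$ and pin $i$. Let $\zeta\le\infty$ be the time of the $(N+1)$-st switch among its neighbors. Let $B$ be the set of $t\in[R,\zeta)$ such that some $k\in N_i$ has switched in $[t-h,t]$ or has $|X_k(t)|\le3L$. Apply Lemma 3 to each neighbor, at time $0$ and at its first $N$ switches. This gives $\mathbb E|B|\le CNL^4$, so by (4),
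$$\mathbb P(\tau\in B)\le CNL^4/\sqrt R=CNh^{-18}.$$
By (5), the probability that $\tau\in[R,\zeta)$ and $v_i(\tau)<0$ is at most $CN/\sqrt R$.

In the remaining case, $v_i$ is a nonnegative constant on $[\tau-h,\tau]$, and $|X_k(\tau)|>3L$ for all $k\in N_i$. The same is true in the original system. By (2), applied there from time $\tau$, no neighbor switches in $[\tau,\tau+L]$ except with probability $Ce^{-cL}$. Then (i) or (ii) holds. ∎

Fix a finite horizon $T$. Let $A_i$ be the expected number of spells begun by $i$ in $[0,T]$, and $D_i$ the expected number of its decisive switches in $[0,T]$. Then $D_i\le A_i\le T$.

**Proposition 7.** *If $h$ is large enough, then for every $i$ and $T$,*
$$A_i\le2K\Big(1+\sum_{k:\,\operatorname{dist}(i,k)\le2}D_k\Big)+\frac2K\sum_{k\in N_i}A_k.\tag{9}$$

*Proof.* Group the spells of $i$ into consecutive blocks of $K$. Consider one block. Relabel the beginnings of its spells as $\beta_0,\dots,\beta_{K-1}$, and let $\beta_K$ be the beginning of the next block. We claim that, given the past at $\beta_0<\infty$, one of the following occurs with probability at least $\frac12$:

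1. $\beta_K=\infty$;
2. some neighbor of $i$ begins at least $K^2$ spells in $(\beta_0,\beta_K]$;
3. some agent within distance two of $i$ makes a decisive switch in $(\beta_0,\beta_K]$.

Consider the $K$ spells of the block, and the first $K^2$ spells begun by each neighbor after $\beta_0$. Each begins at a stopping time. By Lemma 5, (3) and the Poisson tail bound, all of them have the following properties with probability at least $1-CK^2h^{-c}$:

- if the spell is idle and has finite length at least $L$, it is ended by a decisive switch;
- if it is not idle, all its switches occur within time $L$ of its beginning;
- the clock of its agent rings at most $3L$ times within time $L$ of its beginning.

By Lemma 2(b), applied from the end of the first spell of the block, $\beta_{K-1}-\beta_0>2KR$ except with probability $C(KR)^{3/2}e^{-cK}$. We also apply Lemma 6 with $N=\lceil3\Delta K^2L\rceil$ from each of the times $\beta_m+L$. All the exceptional probabilities together tend to zero as $h\to\infty$.

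Suppose that no exception occurs and that events 1–3 all fail. Agent $i$ switches at $\beta_0$ and at $\beta_K$. So every switch of a neighbor between these times lies in a spell that begins after $\beta_0$ and ends by $\beta_K$. Each neighbor has fewer than $K^2$ such spells.

None of these spells, and none of the spells of the block, is idle with length at least $L$, since event 3 would then occur. Each therefore has at most $3L$ switches, all within time $L$ of its beginning. In particular, the neighbors switch at most $N$ times in $(\beta_0,\beta_K)$.

Some $m\le K-2$ has $\beta_{m+1}-\beta_m>2R$. The first switch of $i$ after $\beta_m+L$ is $\beta_{m+1}$, and Lemma 6 applies to it. In case (i) this switch is decisive. In case (ii) it begins an idle spell of length at least $L$. Both are excluded, which proves the claim.

Now sum over the blocks with $\beta_0\le T$, whose expected number is at least $A_i/K$. At most one of them has $\beta_K>T$. For the others, the intervals $(\beta_0,\beta_K]$ are disjoint subsets of $[0,T]$. Hence
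$$\frac{A_i}{2K}\le1+\frac1{K^2}\sum_{k\in N_i}A_k+\sum_{\operatorname{dist}(i,k)\le2}D_k,$$
which is (9). ∎

## IV. Analysis of the CODA model

### A. Finiteness of the number of spells

Define
$$m_i(t)=\frac1h\int_t^{t+h}s_i,\qquad J_{ij}=\int_0^T m_i'(t)\,m_j(t)\,dt .$$
The sum $J_{ij}+J_{ji}$ is the change of the edge energy $m_im_j$, so
$$|J_{ij}+J_{ji}|\le2.\tag{10}$$

**Lemma 8.** *If $h$ is large enough, then $\mathbb E|J_{ij}|\le C(A_i+h)$ for $j\in N_i$, and*
$$\sum_{j\in N_i}\mathbb EJ_{ij}\ge cD_i-Ch^{-1/3}(A_i+h).\tag{11}$$

*Proof.* Let $a$ be the number of spells begun by $i$ up to time $T+h$, so that $\mathbb Ea\le A_i+h$. Let $\mathcal T$ be the set of $t\in[0,T]$ such that $(t,t+h]$ contains a beginning or an end of a spell of $i$. Then $|\mathcal T|\le2ha$, and $[0,T]\setminus\mathcal T$ consists of at most $2a+1$ intervals.

On each of these intervals, the windows $[t,t+h]$ either lie in one spell, so that $m_j$ is constant, or avoid all spells, so that $m_i$ is constant. Each interval thus contributes at most $2$ to $|J_{ij}|$. Since $|m_i'|\le2/h$, the set $\mathcal T$ contributes at most $4a$. This proves the first bound.

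For (11), write $\sum_{j\in N_i}J_{ij}=n_i\int_0^Tg$, where
$$g(t)=h^{-2}\big(s_i(t+h)-s_i(t)\big)\int_t^{t+h}v_i,\qquad|g|\le2/h.$$
Call $t$ *noisy* if $\sup_{u\le h}|M_i(t+u)-M_i(t)|>h^{2/3}$, and *quiet* otherwise.

*Times outside $\mathcal T$.* Here $g(t)\ne0$ only if $t$ lies in a non-idle spell, before its last switch. By (3), such times have expected measure at most $CA_i$.

*Noisy times in $\mathcal T$.* Let $\sigma$ be the last of the times $0,\beta_1,\rho_1,\beta_2,\dots$ not exceeding $t$. For some $k\in N_i\cup\{i\}$, the first switch of $k$ after $\sigma$ lies in $(t,t+h]$. Condition on the past at $t$, with $|X_k(t)|\in(3(l-1)h,3lh]$. By (2), the probability that $t$ is noisy and $k$ switches in $(t,t+h]$ is at most $C\exp(-clh^{1/3})$. By Lemma 3, each pair $(\sigma,k)$ therefore accounts for an expected measure of at most
$$C\sum_{l\ge1}(3lh)^4\exp(-clh^{1/3})\le C.$$
So the noisy times in $\mathcal T$ have expected measure at most $C(1+A_i)$.

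*Quiet times in $\mathcal T$.* Since the sign function is nondecreasing,
$$\big(s_i(t+h)-s_i(t)\big)\big(X_i(t+h)-X_i(t)\big)\ge0.$$
Hence $g(t)\ge-2h^{-4/3}$. The negative part of $g$ on these times has integral at most $4ah^{-1/3}$.

*Gain from decisive switches.* Let $\tau\le T$ be a decisive switch of $i$. Let $t\in[\tau-2h/3,\tau-h/3]\subset\mathcal T$ be quiet. Then $s_i(t)=-s_i(\tau)$, and
$$s_i(\tau)X_i(t+h)\ge\frac h{3\Delta}-2h^{2/3}>0.$$
So $g(t)\ge2/(\Delta h)$. These intervals have length $h/3$ and are disjoint for distinct decisive switches.

Combining the four estimates,
$$\mathbb E\int_0^Tg\ge\frac{2D_i}{3\Delta}-4h^{-1/3}(A_i+h)-\frac{C(1+A_i)}h,$$
which gives (11). ∎

Proposition 7 provides about one decisive switch for every $\log^2h$ spells, while Lemma 8 loses only about $h^{-1/3}$ per spell. For large $h$ the gain dominates.

**Theorem 9.** *Let $S_i$ be the total number of spells of $i$. There are $\eta,C>0$, depending only on $\Delta$, such that the following hold under Assumption 1.*

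*(a) Let $(z_i)$ be positive summable weights with $z_i\le e^\eta z_j$ for all adjacent $i,j$. Then, for every initial condition,*
$$\sum_iz_i\,\mathbb ES_i\le C\sum_iz_i.$$

*(b) On a Cayley graph with a translation-invariant initial law, $\mathbb ES_i\le C$.*

*In particular, under Assumption 2 every $S_i$ is almost surely finite.*

*Proof.* (a) Put $\eta=h^{-1/3}$, $Z=\sum z_i$, $A=\sum z_iA_i$ and $D=\sum z_iD_i$. Then $D\le A\le TZ<\infty$.

The symmetric weights $z_{ij}=\min\{z_i,z_j\}$ satisfy $0\le z_i-z_{ij}\le\eta z_i$. By (10) and the first bound of Lemma 8,
$$\sum_iz_i\sum_{j\in N_i}\mathbb EJ_{ij}\le\Delta Z+C\eta(A+hZ).$$
With (11), this gives $D\le ChZ+Ch^{-1/3}A$. Summing (9) with the weights $z_i$ gives $A\le CK(Z+D)+CA/K$. Therefore
$$A\le CKhZ+C\big(Kh^{-1/3}+K^{-1}\big)A.$$
Fix $h$, depending only on $\Delta$, so that the coefficient of $A$ on the right is at most $\frac12$. Then $A\le CZ$ uniformly in $T$, and we let $T\to\infty$.

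(b) Here $A_i$ and $D_i$ do not depend on $i$. Invariance gives $\mathbb EJ_{e,\gamma}=\mathbb EJ_{\gamma^{-1},e}$, where $e$ is the identity and $\gamma\in N_e$. The set $N_e$ is closed under inversion, so $\sum_{\gamma\in N_e}\mathbb EJ_{e,\gamma}\le\Delta$ by (10). The inequalities of (a) then hold with $Z=1$, $A=A_e$ and $D=D_e$.

If the balls around a vertex $o$ grow subexponentially, apply (a) with $z_i=e^{-\eta\operatorname{dist}(o,i)}$. ∎

**Remark 1.** On a finite graph, $z\equiv1$ gives $\sum_i\mathbb ES_i\le C|\mathcal V|$. On the square grids and tori simulated in [1], [2], the exponential weights bound each $\mathbb ES_i$ independently of the size of the graph.

### B. Characterization of the limit

**Definition 10.** Given a partition $(\mathcal V^+,\mathcal V^-,\mathcal V^0)$ of $\mathcal V$, with empty parts allowed, put $d_i^\pm=|N_i\cap\mathcal V^\pm|$. The partition is *stable* if
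$$d_i^+\ge\tfrac{n_i}2>d_i^-\ \text{ on }\mathcal V^+,\qquad d_i^-\ge\tfrac{n_i}2>d_i^+\ \text{ on }\mathcal V^-,\qquad d_i^+=d_i^-=\tfrac{n_i}2\ \text{ on }\mathcal V^0.$$

In a stable partition, $\mathcal V^+$ and $\mathcal V^-$ satisfy the robust cluster condition of [2], and no two agents of $\mathcal V^0$ are adjacent.

The *final partition* of a trajectory puts $i$ in $\mathcal V^\pm$ if $s_i(t)=\pm1$ for all large $t$, and in $\mathcal V^0$ otherwise. Let $W_i$ start at $0$ and step up or down at each ring of $i$, according to whether the mark is below or above $\frac12$. The $W_i$ are independent simple symmetric random walks.

**Theorem 11.** *Under Assumptions 1 and 2, the following hold almost surely.*

*(a) The final partition is stable.*

*(b) If $i\in\mathcal V^0$, then $X_i-W_i$ is eventually constant.*

*(c) If $i\in\mathcal V^+$, then $p_i(t)\to1$. More precisely, $X_i(t)=t^{1-o(1)}$ and*
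$$\liminf_{t\to\infty}\frac{X_i(t)}t=\frac{2d_i^+}{n_i}-1,\qquad\limsup_{t\to\infty}\frac{X_i(t)}t=1-\frac{2d_i^-}{n_i}.\tag{12}$$
*The symmetric statement holds on $\mathcal V^-$.*

*Proof.* Almost surely, the walks have the following two properties, simultaneously for all finite sets of agents $j$ and all half-integers $x_j$.

- **(W1)** For each sign and each $\varepsilon\in(0,1)$, there are arbitrarily large $t$ such that all the $x_j+W_j$ have that sign throughout $[\varepsilon t,t]$.
- **(W2)** The time spent by $x_j+W_j$ on either side of zero up to time $t$ is $t^{1-o(1)}$.

For (W1), the event $\limsup_t t^{-1/2}\min_j\inf_{[\varepsilon t,t]}W_j>0$ has positive probability by Donsker's theorem. It is a tail event, so it has probability one. For (W2), the successive sojourn times are i.i.d., apart from the first, with tail of order $t^{-1/2}$. By the Borel–Cantelli lemma, the first $n$ sojourns on either side add up to $n^{2+o(1)}$.

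Let $i\in\mathcal V^0$. By Theorem 9, its last spell contains infinitely many switches. This spell never ends, and it is idle by (3). So the neighbors of $i$ have stopped switching and are equally split. This proves (b) and the stability condition on $\mathcal V^0$.

Let $i\in\mathcal V^+$. By (2), $X_i(t)=\int_0^tv_i+O(t^{2/3})$ almost surely. For large $t$,
$$v_i(t)=\frac{2d_i^+}{n_i}-1+\frac2{n_i}\,\big|\{j\in N_i\cap\mathcal V^0:\ s_j(t)=1\}\big|.$$
Now (b) and (W1) give (12). Since $X_i$ is eventually positive, $d_i^+\ge n_i/2$.

If $d_i^-=n_i/2$, then $v_i$ is eventually zero, and the recurrence of $W_i$ contradicts $i\in\mathcal V^+$. Hence $d_i^-<n_i/2$. So either $d_i^+>n_i/2$, or $i$ has a neighbor in $\mathcal V^0$. In the first case $X_i$ grows linearly. In the second, $X_i(t)=t^{1-o(1)}$ by (W2). ∎

**Remark 2.** If all degrees are odd, then $\mathcal V^0$ is empty and all log-odds grow linearly. In general, (b) and (c) give $\min\{p_i,1-p_i\}\to0$ in probability for every agent. Even an undecided agent is almost certain of its current choice at a typical late time.

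### C. Preservation of actions

Let $F^+,F^-$ be disjoint finite sets of agents. An agent outside $F^+\cup F^-$ is a *guard* of $F^\pm$ if at least half of its neighbors are in $F^\pm$.

**Proposition 12.** *Suppose that each $i\in F^\pm$ has $s_i(0)=\pm1$ and $|N_i\cap F^\pm|\ge n_i/2$, and is adjacent to a guard of $F^\pm$ in case of equality. Then, with positive probability, no agent of $F^+\cup F^-$ ever switches.*

*In particular, on a finite graph, every stable partition is the final partition with positive probability, from any initial condition with $s_i(0)=\pm1$ on $\mathcal V^\pm$.*

*Proof.* Fix a large integer $x$. With positive probability, during $[0,1]$ no guard's clock rings, each agent of $F^+$ receives exactly $x$ marks, all below $\frac12$, and each agent of $F^-$ receives exactly $x$ marks, all above $\frac12$. We may therefore assume $\pm X_i(0)\ge x$ on $F^\pm$, with the guards' initial values independent of $x$.

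Until the first switch in $F^+$, each guard $j$ of $F^+$ has $r_j\ge\frac12$, so $X_j\ge X_j(0)+W_j$. Until that time, each $i\in F^+$ has
$$r_i\ge\underline r_i:=\frac{|N_i\cap F^+|+\big|\{j\in N_i\text{ guard of }F^+:\ X_j(0)+W_j>0\}\big|}{n_i}.$$
Let $\underline X_i$ start at $0$ and be driven by the marks of $i$ with threshold $\underline r_i$. Then $X_i\ge x+\underline X_i$ up to and including the first switch in $F^+$.

By (2) and (W2), $\underline X_i\to\infty$ almost surely, and its law does not depend on $x$. So, for large $x$, no agent of $F^+$ ever switches with probability at least $\frac23$. The same holds for $F^-$, and both hold with probability at least $\frac13$.

For a stable partition of a finite graph, take $F^\pm=\mathcal V^\pm$. The agents of $\mathcal V^0$ guard both sets, so the hypothesis holds. On the event above they have zero drift forever, and so they switch infinitely often. ∎

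Thus, on a finite graph, consensus is almost sure from every initial condition if and only if the two unanimous partitions are the only stable ones.

## V. Some particular network topologies

### A. Complete graph and ring graph

In a stable partition that is not unanimous, both $\mathcal V^+$ and $\mathcal V^-$ are nonempty. On the complete graph with $n$ agents, each would need at least $(n+1)/2$ members, which is impossible. Consensus is therefore almost sure, and the oscillations found in [2] for the deterministic rule do not occur.

On a ring, the stable partitions that are not unanimous consist of arcs of at least two agents, with alternating actions, separated by single undecided agents. Permanent dissensus is possible exactly when $n\ge6$.

### B. Lattices

**Proposition 13.** *Let $\mathcal G=\mathbb Z^d$ with $d\ge1$. Let the initial opinions be i.i.d., satisfy Assumption 1, and give both actions positive probability. Then $\mathcal V^+$, $\mathcal V^-$ and $\mathcal V^0$ almost surely have positive, non-random densities.*

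*Proof.* Let $F^+$ be the cube $\{0,1,2,3\}^d$ without its $2^d$ corners, and let $F^-=-F^+$. Each corner of this cube has $d$ neighbors in $F^+$, so it is a guard of $F^+$.

A site of $F^+$ with $k\ge1$ coordinates in $\{1,2\}$ has $d+k$ neighbors in the cube. Exactly one of them is a corner if $k=1$, and none is if $k\ge2$. The same holds for $F^-$. The required initial actions have positive probability, so by Proposition 12, $F^\pm\subset\mathcal V^\pm$ with positive probability.

On that event the origin has $d$ neighbors in each camp, and so it lies in $\mathcal V^0$. The final partition is a translation-equivariant function of i.i.d. variables, and the ergodic theorem completes the proof. ∎

### C. Regular tree

Assumption 2 cannot be dropped from Theorem 11.

**Proposition 14.** *On the 3-regular tree there is an initial condition from which, almost surely, every agent switches infinitely often.*

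*Proof.* Fix a root, and give the agents at distance $k$ from it the initial value $(-1)^kx_k$. The half-integers $x_k>0$ are chosen inductively, with $x_0=\frac12$.

If level $k$ is pinned, the agents of level $k-1$ have $(-1)^kv_i\ge\frac13$, so they eventually keep the action $(-1)^k$. The same then holds for level $k-2$, and so on. Hence there is $t_k\ge k$, depending only on $x_0,\dots,x_{k-1}$, such that all agents closer to the root than level $k$ have action $(-1)^k$ at time $t_k$ with probability at least $1-2^{-k}$.

Choose $x_k$ so large that, with probability at least $1-2^{-k}$, every clock of level $k$ rings fewer than $x_k$ times up to $t_k$. On that event, pinning level $k$ has no effect up to $t_k$. The Borel–Cantelli lemma completes the proof. ∎

## VI. Conclusions

On undirected graphs of bounded degree, under Assumptions 1 and 2, Martins' model ends almost surely in two robust polarized clusters of extremists and a set of pairwise non-adjacent undecided agents. This accounts for the three features seen in the simulations of [1]: the domains are permanent, the opinions inside them diverge, and the changes that persist on their boundaries come from tied agents and do not spread.

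The proof gives no bound on the time at which an agent settles. It does not cover directed graphs or the deterministic synchronous rule of [2].

## References

[1] A. C. R. Martins, "Continuous opinions and discrete actions in opinion dynamics problems," *Int. J. Mod. Phys. C*, vol. 19, 2008.

[2] N. R. Chowdhury, I.-C. Morărescu, S. Martin and S. Srikant, "Continuous opinions and discrete actions in social networks: a multi-agent system approach," *Proc. 55th IEEE CDC*, 2016; arXiv:1602.02098.

[3] F. Ceragioli and P. Frasca, "Consensus and disagreement: the role of quantized behaviors in opinion dynamics," *SIAM J. Control Optim.*, vol. 56, 2018.

[4] F. Ceragioli, P. Frasca and R. Prisant, "A continuous opinions discrete actions model on line graphs," *J. Optim. Theory Appl.*, vol. 206, 2025.

[5] V. S. Varma and I.-C. Morărescu, "Modeling stochastic dynamics of agents with multi-leveled opinions and binary actions," *Proc. 56th IEEE CDC*, 2017.

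[6] H. Munif, A. Couthures, V. S. Varma, S. Lasaulce and I.-C. Morărescu, "Robust action clusters and cascades in opinion dynamics with heterogeneous action thresholds," arXiv:2611.21446, 2026.

[7] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Math.*, vol. 30, 1980.

[8] G. Moran, "On the period-two-property of the majority operator in infinite graphs," *Trans. Amer. Math. Soc.*, vol. 347, 1995.

[9] Y. Ginosar and R. Holzman, "The majority action on infinite graphs: strings and puppets," *Discrete Math.*, vol. 215, 2000.

[10] O. Tamuz and R. J. Tessler, "Majority dynamics and the retention of information," *Israel J. Math.*, vol. 206, 2015.

[11] S. Nanda, C. M. Newman and D. L. Stein, "Dynamics of Ising spin systems at zero temperature," in *On Dobrushin's Way: From Probability Theory to Statistical Physics*, Amer. Math. Soc., 2000.

[12] D. Monderer and L. S. Shapley, "Fictitious play property for games with identical interests," *J. Econ. Theory*, vol. 68, 1996.

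[13] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.
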